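\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MUH}{l^{\mathrm{MUH}}}

\title{A Short Proof that Output Regularization Gives\\
Asymptotical Robustness to Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing the outputs of a classifier is a cheap way to limit the damage
done by wrong labels. Shoham, Avidor and Israel explained this effect by
showing that an output regularized loss becomes locally robust to uniform
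label noise as the weight of the penalty tends to infinity. We give a short,
self-contained proof of their theorem. It consists of a scaling identity and
a comparison of the risk at two points, and uses neither convexity nor a
stationarity equation for the regularized risk. The same comparison shows
that clean and noisy minimizers have a common normalized limit. We also make
explicit the integrability on which the theorem tacitly relies.
\end{abstract}

\section{Introduction}

Large training sets usually contain mislabeled examples, and finding them can
cost as much as collecting the data. One would therefore like a training
objective whose solution is insensitive to such errors. We study this
question for uniform noise, in which all wrong classes are equally likely.

\paragraph{Robustness through Output Regularization:}
Shoham, Avidor and Israel \cite{sai} consider losses $\alpha l+g$, where $g$
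pulls the output towards zero and $l$ has the same gradient there as softmax
cross entropy. Their main theorem \cite[Theorem 2]{sai} says that, as
$\alpha\to0$, the normalized outputs of the minimizers approach those of a
robust loss.

\paragraph{The Original Argument:}
Their proof rests on five auxiliary results. Three of them (Lemmas 1 and 2
and Theorem 1 of \cite{sai}) show that a quadratic reference loss is robust.
Their Lemma 3 finds the direction of the minimizers by expanding the
stationarity equation. Their Lemma 4 controls Hessians throughout a
neighborhood, and the resulting strict convexity supplies local minimizers of
the reference risk.

\medskip
Our contribution is to replace the first three results by one identity
(Lemma~\ref{lem:scale}) and the last two by one inequality
(Lemma~\ref{lem:compare}). The inequality locates every nearby point that
does as well as an explicit trial point. It applies in particular to the best
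point of a small ball around the trial point, and puts it in the interior of
the ball. Local minimizers thus need no separate convexity argument.

\section{Notations and Preliminaries}\label{sec:prelim}

We use the setting of \cite{sai}. The input is $X$ and its label is
$Y\in[C]=\{1,\dots,C\}$. Given $(X,Y)$, the noisy label $\bar Y$ equals $Y$
with probability $1-\rho$ and each other class with probability $\rho/(C-1)$,
where
\[
a:=1-\frac{\rho C}{C-1}>0 .
\]
The model has outputs $Z(\theta)=f_\theta(X)\in\R^C$, and
$\calZ=\{Z(\theta)\mid\theta\in\R^m\}$. We call $\calZ$ a \emph{cone} if
$t\calZ=\calZ$ for all $t>0$. With $\|Z\|_{L^2}^2=\E\|Z\|^2$, the normalized
output is
\[
N(\theta)=Z(\theta)/\|Z(\theta)\|_{L^2}.
\]

A loss $l:\R^C\times[C]\to\R$ has clean risk $L_l(Z)=\E[l(Z,Y)]$ and noisy
risk $\bar L_l(Z)=\E[l(Z,\bar Y)]$. It is \emph{robust} if each minimizer of
$\bar L_l$ on $\calZ$ makes, almost surely, the same prediction
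$\operatorname{argmax}_i Z_i$ as some minimizer of $L_l$ on $\calZ$. A
\emph{regularizer} is a function $g:\R^C\to\R$ whose only minimizer is $0$.
We write $\calL_l(\theta)=L_l(Z(\theta))$,
$\bar{\calL}_l(\theta)=\bar L_l(Z(\theta))$ and
$\calG_g(\theta)=\E[g(Z(\theta))]$.

As in \cite{sai}, risks are taken to be defined, and Taylor expansions to
pass through expectations. We need this convention only at one point
$\theta_0$, where $Z(\theta_0)=0$. With $J=\nabla Z(\theta_0)$, a square
integrable random $C\times m$ matrix, it reads
\begin{gather}
\|Z(\theta_0+\delta)-J\delta\|_{L^2}=o(\|\delta\|),\label{eq:L2}\\
\nabla\calL_l(\theta_0)=\E[J^T\nabla_z l(0,Y)],\qquad
\nabla^2\calG_g(\theta_0)=\E[J^T\nabla^2g(0)J].\label{eq:chain}
\end{gather}
The original proof uses all three formulas without listing them as
hypotheses. It uses the first when it puts a Taylor remainder inside an $L^2$
norm, the second when it replaces $l$ by its linearization, and the third in
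its Lemma 4. For $l,g,Z$ of class $C^2$ they hold, for instance, when
$\nabla Z$ and $\nabla^2Z$ are bounded by a constant near $\theta_0$. Without
\eqref{eq:L2} the theorem is false (Example~\ref{ex:L2}).

\section{Related Work}

\paragraph{Symmetric and Unhinged Losses:}
Ghosh et al.\ \cite{ghosh} showed that a loss is robust when $\sum_y l(z,y)$
is constant. Linear losses of this kind are the binary unhinged loss of van
Rooyen et al.\ \cite{rooyen} and its multi-category version \cite{sai}.
Lemire Paquin et al.\ \cite{paquin} characterize the latter among convex
symmetric losses. They also bound the excess unhinged risk of norm
constrained networks trained with a smooth loss, which is a different
statement from the one treated here. We know of no earlier proof of
\cite[Theorem 2]{sai} other than the original.

\paragraph{Label Noise as a Rescaling:}
Manwani and Sastry \cite{manwani} proved robustness of the binary square loss
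for linear classifiers. Van Rooyen et al.\ \cite{rooyen} derive this from the
fact that noise only rescales the label-weighted mean of the features. They
also prove the binary linear forerunner of the theorem, with a penalty on the
parameter. Our Lemma~\ref{lem:scale} is \cite[Theorem 1]{sai} with
definiteness dropped, proved by this rescaling idea.

\paragraph{Locating Minimizers from Function Values:}
Comparing a minimizer with the minimizer of a quadratic approximation, and
then completing the square, is a classical device for M-estimators; see the
proof of \cite[Theorem 5.23]{vaart}, and \cite{hjort} for a related method
under convexity. Trapping a local optimum inside a small ball is equally
familiar from likelihood theory. Only the use of these devices for the
present theorem is ours. None of the results cited in this section is used in
our proofs.

\section{The Regularized Unhinged Loss}

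Let $\one=(1,\dots,1)^T$ and $e_y=\operatorname{onehot}(y)-\one/C$. The
\emph{Multi-Category Unhinged} loss of \cite{sai} is $\MUH(z,y)=-e_y^Tz$. For
a symmetric matrix $A$ and $\beta>0$, put
\begin{equation}\label{eq:q}
q_\beta(z,y)=-\beta e_y^Tz+\tfrac12z^TAz .
\end{equation}
When $A=\nabla^2g(0)$, the reference loss of \cite{sai} is $2q_{\beta/2}$, so
the two differ only in normalization.

\begin{lem}\label{lem:scale}
If $\calZ$ is a cone, then $q_\beta$ is robust.
\end{lem}
\begin{proof}
Since $\sum_{i\ne Y}e_i=-e_Y$,
\begin{equation}\label{eq:mean}
\E[e_{\bar Y}\mid X,Y]=(1-\rho)e_Y-\frac{\rho}{C-1}e_Y=ae_Y .
\end{equation}
Hence $\bar L_{q_\beta}(aZ)=a^2L_{q_\beta}(Z)$. As $a\calZ=\calZ$, dividing a
noisy minimizer by $a$ gives a clean minimizer, with the same prediction.
\end{proof}

\section{Asymptotical Robustness}

Suppose that $Z(\theta_0)=0$, and let $H=\nabla^2\calG_g(\theta_0)$. Up to a
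constant, the risk of $\alpha l+g$ at $\theta_0+\delta$ is approximately
$\alpha\nabla\calL_l(\theta_0)^T\delta+\frac12\delta^TH\delta$. This
quadratic is smallest at $\delta=\alpha v$, where
\begin{equation}\label{eq:v}
v=-H^{-1}\nabla\calL_l(\theta_0).
\end{equation}
We therefore take $\theta_0+\alpha v$ as the trial point, and expect the
outputs to line up with $Jv$. The property to be proved is the following.

\begin{defn}[{\cite[Definition 2]{sai}}]\label{def:alr}
The losses $l_\alpha$ are \emph{asymptotically locally robust at} $\theta_0$
if one can find robust losses $\hat l_\beta$, numbers $0<\beta_n\to0$ and
local minimizers $\hat\theta_n\to\theta_0$ of $\calL_{\hat l_{\beta_n}}$ such
that
\[
\|N(\theta_n)-N(\hat\theta_n)\|_{L^2}\to0
\]
whenever $0<\alpha_n\to0$ and $\theta_n\to\theta_0$ are minimizers of
$\calL_{l_{\alpha_n}}$.
\end{defn}

Here is \cite[Theorem 2]{sai}, with the limit made explicit. The proof is in
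Appendix~\ref{app:proofs}.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let the loss $l$ and the
regularizer $g$ be $C^2$, with $\nabla_zl(0,y)=-e_y$ for every $y$. Suppose
that, almost surely, $Z(\theta_0)=0$ and $Z$ is $C^2$ on the closure of an
open set $\Omega\ni\theta_0$, and that $\E[\nabla Z^T\nabla Z]\succ0$ on
$\Omega$. Suppose that $v$ in \eqref{eq:v} is defined and that $Jv$ is not
almost surely zero. Then $l_\alpha=\alpha l+g$ is asymptotically locally
robust at $\theta_0$.

Moreover, with $N^\star=Jv/\|Jv\|_{L^2}$ and $A=\nabla^2g(0)$:
\begin{enumerate}
\item[(a)] if $0<\alpha_n\to0$ and $\theta_n\to\theta_0$ are minimizers of
$\calL_{l_{\alpha_n}}$, then $N(\theta_n)\to N^\star$ in $L^2$;
\item[(b)] there are $0<\beta_n\to0$ and local minimizers
$\hat\theta_n\to\theta_0$ of $\calL_{q_{\beta_n}}$ with
$N(\hat\theta_n)\to N^\star$ in $L^2$.
\end{enumerate}
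\end{thm}

\paragraph{The Choice of the Robust Loss:}
Parts (a) and (b) hold whether or not $\calZ$ is a cone. For a cone we take
$\hat l_\beta=q_\beta$, as in \cite{sai}. This is the case that the original
proof covers, since it invokes \cite[Theorem 1]{sai}, which assumes a cone.
For other models $q_\beta$ can fail to be robust (Example~\ref{ex:cone}).
Definition~\ref{def:alr} is then still satisfied, by (a) and a constant
reference loss. A constant reference says nothing about noise, so we also
record a direct statement, which needs neither a cone nor a reference loss.

\begin{cor}\label{cor:noisy}
Under the hypotheses of Theorem~\ref{thm:main}, let the gradient formula in
\eqref{eq:chain} hold also for the noisy risk, with $\bar Y$ in place of $Y$.
If $0<\alpha_n\to0$ and $\bar\theta_n\to\theta_0$ are minimizers of
$\bar{\calL}_{l_{\alpha_n}}$, then $N(\bar\theta_n)$ tends in $L^2$ to the
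clean limit $N^\star$.
\end{cor}

\section{Softmax Cross Entropy}

Write $p=\operatorname{softmax}(z)$. As observed in \cite{sai}, the loss
$l(z,y)=-\log p_y$ has gradient $-e_y$ at $z=0$, so it meets the condition on
$l$ in Theorem~\ref{thm:main}.

\paragraph{Confidence Penalties:}
The penalties $\sum_ip_i\log p_i$ and $-\frac1C\sum_i\log p_i$ are minimized
on the whole line $\R\one$, and \cite{sai} sketches a change of output space
to accommodate them. Our proof uses neither uniqueness of the minimizer of
$g$ nor invertibility of $A$, so it applies to them directly. Both have
$A=\frac1C(I-\frac1C\one\one^T)$. The matrix $H=\E[J^TAJ]$ is then invertible
exactly when no $u\ne0$ has $Ju\in\R\one$ almost surely.

\section{Conclusion}

Under a strong output penalty, minimizers near $\theta_0$ have the form
$\theta_0+\alpha v+o(\alpha)$. Uniform noise replaces $v$ by a positive
multiple of itself, and normalizing the output removes this factor. One
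comparison of function values gives the expansion for the clean, noisy and
reference risks, and also produces the local minimizers that the theorem asks
for.

\appendix

\section{Proofs}\label{app:proofs}

\begin{lem}\label{lem:compare}
Let $H\succ0$ and $v\in\R^m$, and write $\|u\|_H^2=u^THu$. Let
$F_\alpha=\alpha h+k$, where, as $\theta\to0$,
\begin{equation}\label{eq:expand}
h(\theta)=h(0)-v^TH\theta+o(\|\theta\|),\qquad
k(\theta)=k(0)+\tfrac12\|\theta\|_H^2+o(\|\theta\|^2).
\end{equation}
If $0<\alpha_n\to0$, $\theta_n\to0$ and
$F_{\alpha_n}(\theta_n)\le F_{\alpha_n}(\alpha_nv)$, then
$\theta_n/\alpha_n\to v$.
\end{lem}
\begin{proof}
Put $u_n=\theta_n/\alpha_n$ and $d_n=\|u_n-v\|_H$. Use \eqref{eq:expand} at
$\theta_n$ and at $\alpha_nv$, both of which tend to $0$. Since
$\|u_n\|_H\le d_n+\|v\|_H$,
\begin{align*}
0\ge\frac{F_{\alpha_n}(\theta_n)-F_{\alpha_n}(\alpha_nv)}{\alpha_n^2}
&=\tfrac12\|u_n\|_H^2-v^THu_n+\tfrac12\|v\|_H^2+o(1+\|u_n\|_H^2)\\
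&=\tfrac12d_n^2+o(1+d_n^2).
\end{align*}
Thus $d_n^2/(1+d_n^2)\to0$, that is, $d_n\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Translate so that $\theta_0=0$. Both $g$ and $\calG_g$ are minimized at $0$,
so $A\succeq0$, $\nabla\calG_g(0)=0$ and $H\succeq0$. Being invertible, $H$
is positive definite. If $0<\alpha_n\to0$ and $\theta_n/\alpha_n\to v$, then
\eqref{eq:L2} gives $Z(\theta_n)/\alpha_n\to Jv\ne0$ in $L^2$. Normalizing,
\begin{equation}\label{eq:dir}
\theta_n/\alpha_n\to v\quad\Longrightarrow\quad
N(\theta_n)\to N^\star\ \text{in }L^2 .
\end{equation}

(a) By Taylor's formula and \eqref{eq:v}, the functions $h=\calL_l$ and
$k=\calG_g$ satisfy \eqref{eq:expand}. A minimizer does at least as well as
$\alpha_nv$, so Lemma~\ref{lem:compare} and \eqref{eq:dir} apply.

(b) We have $\calL_{q_\beta}=\beta h+k$, now with
\[
h(\theta)=-\E[e_Y^TZ(\theta)],\qquad
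k(\theta)=\tfrac12\E[Z(\theta)^TAZ(\theta)].
\]
Inserting \eqref{eq:L2} gives \eqref{eq:expand} again, because
$\E[J^Te_Y]=Hv$ and $\E[J^TAJ]=H$ by \eqref{eq:chain}. Near $0$ the output is
almost surely continuous and, by \eqref{eq:L2}, bounded in $L^2$. There $h$
is continuous (uniform integrability) and $k$ is lower semicontinuous
(Fatou's lemma). For small $0<\beta_n\to0$ we can therefore let
$\hat\theta_n$ minimize $\calL_{q_{\beta_n}}$ on the ball
$\|\theta-\beta_nv\|\le\beta_n$. It tends to $0$ and does at least as well as
the center, so Lemma~\ref{lem:compare} gives
$\|\hat\theta_n-\beta_nv\|=o(\beta_n)$. After finitely many terms are
dropped, $\hat\theta_n$ is interior to the ball, hence a local minimizer. By
\eqref{eq:dir}, $N(\hat\theta_n)\to N^\star$.

If $\calZ$ is a cone, (a), (b) and Lemma~\ref{lem:scale} verify
Definition~\ref{def:alr} with $\hat l_\beta=q_\beta$. Otherwise, (a) and
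\eqref{eq:dir} verify it with $\hat\theta_n=\beta_nv$ and
$\hat l_\beta\equiv0$, whose clean and noisy risks are minimized everywhere.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:noisy}}
\begin{proof}
Take $\theta_0=0$. By \eqref{eq:mean},
$\nabla\bar{\calL}_l(0)=-\E[J^Te_{\bar Y}]=a\nabla\calL_l(0)$. Apply
Lemma~\ref{lem:compare} and \eqref{eq:dir} with $h=\bar{\calL}_l/a$,
$k=\calG_g$, and $a\alpha_n$ in place of $\alpha_n$.
\end{proof}

\section{Two Examples}

These examples support our comments on the statement and play no part in its
proof. In both, $C=2$, $m=1$, $\theta_0=0$, $Y\equiv1$ and $l=\MUH$.

\begin{exa}[Almost sure smoothness cannot replace \eqref{eq:L2}]\label{ex:L2}
Let $X$ have density $5x^4$ on $(0,1)$, and let $\chi\ge0$ be a nonzero
smooth function supported in $[1,2]$. Set
\[
V(\theta)=\chi(\theta/X)/X,\qquad
Z(\theta)=\theta e_1+\sinh(V(\theta))\one,\qquad
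g(se_1+t\one)=s^2+\operatorname{arsinh}^2t .
\]
For $0<\theta<1$, a change of variables gives $\E V^2=c\theta^3$ and
$\E V^6=c'/\theta$ with $c,c'>0$. We have $J=e_1$, $\calL_l=-\theta/2$ and
$\calG_g=\theta^2+\E V^2$, so every assumption except \eqref{eq:L2} holds.
For $0<\alpha<2$, the risk $\calL_{l_\alpha}$ has a minimizer in
$(0,\alpha/2)$. As $\theta\downarrow0$, $Z(\theta)\to0$ almost surely, while
$\|Z(\theta)\|_{L^2}\to\infty$ because $\sinh V\ge V^3/6$. Along minimizers
$\theta_n\to0$, the variables $N(\theta_n)$ thus have norm one and tend to
$0$ almost surely, so they are not Cauchy in $L^2$. But
Definition~\ref{def:alr}, applied to $(\theta_n)$ and to every
$(\theta_{j_n})$ with $j_n\ge n$, would make them Cauchy.
\end{exa}

\begin{exa}[Without a cone, $q_\beta$ need not be robust]\label{ex:cone}
Let $X$ be uniform on $[-1,2]$, $Z(\theta)=(\theta X+\theta^2)e_1$,
$g(z)=\frac12\|z\|^2$ and $\rho>0$. All assumptions of
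Theorem~\ref{thm:main} hold. For $0<\beta<\frac14$,
\[
4\calL_{q_\beta}(\theta)=-\beta(\theta+2\theta^2)+\theta^2+\theta^3+\theta^4
\ge-\beta\theta+\tfrac14\theta^2 .
\]
The minimum is negative, so every minimizer lies in $(0,1)$. It satisfies
$\beta(1+4\theta)=2\theta+3\theta^2+4\theta^3$, and hence determines $\beta$.
By \eqref{eq:mean}, $\bar{\calL}_{q_\beta}=\calL_{q_{a\beta}}$ with $a<1$. A
noisy and a clean minimizer are therefore distinct points of $(0,1)$. They
predict the first class on different events $\{X>-\theta\}$, and so disagree
with positive probability.
\end{exa}

\end{document}
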